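# Universal actuators for lifts of second-order control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi:P\to Q$ be a surjective submersion with connected fibres of dimension $d\ge1$, where $\dim Q\ge1$. Xia showed that a second-order system on $Q$ which is reachable from an equilibrium stays reachable on $P$, provided that its lift is global in time and force fields spanning the fibre directions are added. We ask how many fields are needed when they are chosen without knowledge of the lift. One smooth field suffices for all such systems and all lifts that are global in time, and the equilibrium is unnecessary. If $\phi$ is real analytic and $\dim Q\ge2$, one analytic field suffices for all analytic systems reachable from an equilibrium at a prescribed point. We also prove three lower bounds. If lifts that are not global in time are admitted, $d$ fields are needed. For proper $\phi$ and lifts that are global in time, $d$ fields are needed if they are pointwise independent, and at least $d-1$ if $Q=\mathbb R$ and both $\phi$ and the fields are analytic.

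**Keywords** Trajectory lifting · Second-order type · Reachability · Number of inputs · Tautological control system

## 1 Introduction

Lifting a control system through a submersion gives a larger system whose trajectories project onto those of the original. Reachability of the larger system depends on the inputs that act along the fibres. In [4], Grasse obtains reachable lifts of affine systems on Euclidean spaces by adding inputs in the fibre directions. In [13], Xia studies the problem for the tautological control systems of Lewis [8], including systems of second-order type. For a submersion $\phi:P\to Q$ with $d$-dimensional fibres, Grasse's construction adds $2d$ inputs on $TP$, as noted in [13]. Theorem 5 of [13] lowers this to $d$ locally, and globally to the number of vector fields needed to span $\ker T\phi$. It assumes that the system on $Q$ is reachable from an equilibrium, that the fibre over this equilibrium is connected, and that the lift is global in time.

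The fields added in that theorem depend only on $\phi$, and its proof works for every lift that is global in time. The fibre variables are therefore controlled without knowledge of their dynamics. We keep this feature, call the added fields *actuators*, and consider two questions.

(i) How far can the number of actuators be lowered? (ii) Under which restrictions is the number $d$ optimal?

Throughout, $\dim Q\ge1$ and $d\ge1$. For question (i), one smooth actuator suffices (Theorem 1). It depends only on $\phi$ and on a point with connected fibre, and it serves every system reachable from a state at that point and every lift that is global in time. If $\phi$ is analytic and $\dim Q\ge2$, there is an analytic actuator that serves all analytic systems reachable from rest at that point, provided the rest state is an equilibrium (Theorem 2).

For question (ii), $d$ actuators are necessary as soon as lifts that are not global in time are admitted (Theorem 3). For proper $\phi$ and lifts that are global in time, $d$ are necessary if they are pointwise independent (Theorem 4). If moreover $Q=\mathbb R$ and $\phi$ is analytic, at least $d-1$ analytic actuators are necessary, independent or not (Theorem 5). We do not decide between $d-1$ and $d$ in this last case.

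Levitt and Sussmann [7] showed that two suitably chosen vector fields control any connected manifold. Our situation is different, because the drift is arbitrary and the vertical lifts of the actuators commute. Lifts of second-order equations are constructed in [2], and vertically lifted inputs with a drift that is a complete lift are studied in [11]. We know of no earlier lower bound for the present problem.

Several of our tools are classical. We approximate flows by large pulses [6], and we pass from approximate to exact reachability by normal reachability and Brouwer's theorem [3,12]. Cycling through a finite list of directions also recalls the unmixing sets of adaptive control [9]. The main step is Proposition 1: velocity jumps at times in any compact set of positive measure control the fibre exactly.

Section 2 contains definitions and four lemmas. Section 3 answers question (i). Section 4 contains the lower bounds and an example.

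## 2 Preliminaries

Manifolds are Hausdorff, second countable and without boundary, and all data are smooth. We fix a surjective submersion $\phi:P\to Q$ with $m=\dim Q\ge1$ and $d=\dim P-m\ge1$. We put $V=\ker T\phi$, and write $\pi$ for any tangent bundle projection.

**Definition 1.** A *second-order system* $\Sigma$ on $Q$ is a system
$$\Upsilon'=g^u(\Upsilon),\qquad g^u=g_0+\sum_{i=1}^ku^ig_i,\qquad u\in\mathbb R^k,$$
on $TQ$, with $T\pi(g_0(y))=y$ and $T\pi(g_i(y))=0$ for $i\ge1$. It is *reachable from* $y_0$ if piecewise constant controls steer $y_0$ to every state. It is *controllable* if it is reachable from every state.

**Definition 2.** A *lift* of $\Sigma$ is a second-order system $\tilde\Sigma$ on $P$, with fields $f^u=f_0+\sum u^if_i$, such that each $f_i$ is $T\phi$-related to $g_i$. It is *global in time* if, for each constant $u$, the maximal integral curves of $f^u$ have the same intervals of definition as those of $g^u$ through the projected initial states.

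**Definition 3.** An *actuator* is a section $X$ of $V$. Its vertical lift $X^{\rm vlft}$ is the vector field on $TP$ with flow $v\mapsto v+tX(\pi v)$; see [1]. We write $\tilde\Sigma[X_1,\dots,X_r]$ for the system
$$\eta'=f^u(\eta)+\sum_{j=1}^r w^jX_j^{\rm vlft}(\eta),\qquad w\in\mathbb R^r .$$

*Remark 1.* Suppose $g_1,\dots,g_k$ are pointwise independent, as in [13]. Since $T\pi\circ g_0$ is the identity, the 1-jets of $g_0,\dots,g_k$ are pointwise independent. Hence there are first-order linear differential operators $\lambda^i$ with $\lambda^i(g_j)=\delta^i_j$. The operator $Y\mapsto\sum_i(\lambda^i(Y)\circ T\phi)f_i$ sends $g^u$ to $f^u$. So every lift gives a trajectory-preserving morphism in the sense of [8], and "global in time" has the meaning of [13, Definition 5]. We shall not need the independence assumption.

For $y\in TQ$ let $\mathcal F_y=(T\phi)^{-1}(y)$. This is an affine bundle over $\phi^{-1}(\pi y)$, of dimension $2d$. The inputs $w$ do not affect the projection of a trajectory to $TQ$. If the lift is global in time, a trajectory $\Upsilon$ of $\Sigma$ with piecewise constant control induces diffeomorphisms
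$$\Psi_{s,t}:\mathcal F_{\Upsilon(s)}\to\mathcal F_{\Upsilon(t)}$$
by following the lift with $w=0$. For an actuator $X$, the *jump* $J_X(v)=v+X(\pi v)$ preserves each $\mathcal F_y$. Note that $J_XJ_Y=J_{X+Y}$.

To construct lifts, choose a complement $\mathcal H$ of $V$ in $TP$ and a fibre metric on $V$. Let $K(v)$ be the squared norm of the $V$-component of $v$. An orthonormal frame $e_1,\dots,e_d$ of $V$ over an open set $U$ gives components $p_1,\dots,p_d$ on $TU$, with $K=\sum p_j^2$.

**Lemma 1.** *Over $TU$, the functions $f_ip_j$ of a lift can be prescribed arbitrarily. Local lifts can be patched by partitions of unity on $TP$, and a common first integral of the local lifts is a first integral of the result. In particular, some lift has $f_iK=0$ for all $i$. If $\phi$ is proper, every such lift is global in time.*

*Proof.* A vector $v\in TU$ is determined by $x=\pi v$, $y=T\phi(v)$ and $p$, subject only to $\phi(x)=\pi y$. The definition of a lift prescribes the $x$- and $y$-components of $f_i$, compatibly with this constraint, and leaves the $p$-components free. These conditions are affine, so they are preserved by patching. Patching the local lifts with $f_ip_j=0$ gives $f_iK=0$.

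If $\phi$ is proper, so is $(T\phi,K):TP\to TQ\times\mathbb R$. An integral curve of $f^u$ then stays in a compact set as long as its projection does. ∎

**Lemma 2.** *Let $x,x'$ lie in a connected fibre $\phi^{-1}(q)$. There are a neighbourhood $O$ of $q$ and an open embedding $O\times\mathbb R^d\to P$ over $O$ whose image contains $x$ and $x'$.*

*Proof.* Two points of a connected manifold lie in a relatively compact open set diffeomorphic to $\mathbb R^d$. Transport such a subset of the fibre by the successive flows of lifts of the coordinate vector fields of $Q$. By relative compactness, these flows are defined for a uniform small time. ∎

**Lemma 3.** *Consider a smooth equation $\ddot z=G(t,z,\dot z)$ on $\mathbb R^d$. Fix a compact time interval $I$, a compact set $\mathcal B\subset\mathbb R^d$ and $L\ge0$. There is $\eta(L)>0$ with the following property. If $s<t$ lie in $I$, $t-s\le\eta(L)$, $z\in\mathcal B$ and $|z'-z|\le L(t-s)$, then some solution goes from $z$ at time $s$ to $z'$ at time $t$. Along this solution, the derivative of the final position with respect to the initial velocity is invertible.*

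*Proof.* With initial velocity $p$, the position at time $s+h$ is $z+hA(s,h,z,p)$, where $A$ is smooth and $A(s,0,z,p)=p$. For $h$ small, uniformly in $s\in I$, $z\in\mathcal B$ and $|p|\le L+1$, both $A-p$ and its $p$-derivative have norm at most $1/2$. The contraction principle then solves $A=(z'-z)/h$, and $\partial_pA$ is invertible. ∎

An *impulsive trajectory* of $\tilde\Sigma[X]$ has piecewise constant $u$ and $w=0$, and undergoes jumps $J_{\gamma X}$, $\gamma\in\mathbb R$, at finitely many distinct interior times.

**Lemma 4.** *Let $F:\mathbb R^s\to\mathcal F_y$ be smooth and a submersion at $c^*$. Suppose that, on a closed ball about $c^*$, $F$ is a uniform limit of maps $F_\nu$ into $\mathcal F_y$ of the following kind. The point $F_\nu(c)$ is the end of an impulsive trajectory from a fixed state $\xi$, whose control $u$, duration and jump times depend only on $\nu$, and whose jump sizes are continuous in $c$. Then a piecewise constant control of $\tilde\Sigma[X]$ steers $\xi$ to $F(c^*)$.*

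*Proof.* Replace a jump of size $\gamma$ at time $\tau$ by the input $w=\gamma/\delta$ on $[\tau,\tau+\delta]$. For small $\delta$, the transition over this interval is the time-one flow of $\delta f^u+\gamma X^{\rm vlft}$. As $\delta\to0$ it tends to $J_{\gamma X}$, uniformly on compact sets of states and sizes. The projected trajectory is unchanged.

Thus $F$ is a uniform limit of continuous maps into $\mathcal F_y$ all of whose values are reachable from $\xi$. Restrict to a $2d$-dimensional disc through $c^*$ that $F$ maps diffeomorphically onto a coordinate ball centred at $F(c^*)$. By Brouwer's theorem, every continuous map sufficiently close to $F$ on this disc takes the value $F(c^*)$. ∎

## 3 Lifts with one added input

Fix finitely many sections $Y_1,\dots,Y_l$ that span $V$ at every point. For $c\in\mathbb R^l$ write $c\cdot Y=\sum c^jY_j$.

### 3.1 Existence of trajectories with prescribed jump times

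**Proposition 1.** *Let $\tilde\Sigma$ be global in time. Let $\Upsilon:[0,T]\to TQ$ be a trajectory with constant control, over which the fibres of $\phi$ are connected. Let $E\subset(0,T)$ be compact and of positive measure. For any $\xi\in\mathcal F_{\Upsilon(0)}$ and $\xi'\in\mathcal F_{\Upsilon(T)}$ there are times $t_0<\dots<t_N$ in $E$ such that*
$$F(c_0,\dots,c_N)=\Psi_{t_N,T}\,J_{c_N\cdot Y}\,\Psi_{t_{N-1},t_N}\cdots\Psi_{t_0,t_1}\,J_{c_0\cdot Y}\,\Psi_{0,t_0}(\xi)\tag{1}$$
*takes the value $\xi'$ at a point $c^*$ where it is a submersion.*

*Proof.* Let $t_0\in E$ be a density point of $E$. Consider the two curves in $P$ given by
$$x(t)=\pi\Psi_{0,t}(\xi),\qquad x'(t)=\pi\Psi_{t,T}^{-1}(\xi').$$
Apply Lemma 2 to $x(t_0)$ and $x'(t_0)$. On a short interval $I=[t_0,t_0+\delta]$, both curves stay in the resulting chart, with fibre coordinates in a closed ball $\mathcal B$. In this chart the lifted motion over $\Upsilon$ is a smooth equation $\ddot z=G(t,z,\dot z)$. Decrease $\delta$ so that $\delta\le\eta(0)$ in Lemma 3.

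Let $\bar t=\max(E\cap I)$ and $\mu=|E\cap I|>0$. Let $z_0$ and $\bar z$ be the fibre coordinates of $x(t_0)$ and $x'(\bar t)$. Define
$$\zeta(t)=z_0+\frac{|E\cap[t_0,t]|}{\mu}\,(\bar z-z_0).$$
This curve goes from $z_0$ to $\bar z$ inside $\mathcal B$. It has some Lipschitz constant $L$, and it is constant on every gap of $E$.

Divide $I$ into finitely many closed cells of length at most $\eta(L)$. From each cell meeting $E$, take its first and last point of $E$. List these points as $t_0<\dots<t_N=\bar t$. For each $i$ there are two possibilities:

- $t_i$ and $t_{i+1}$ lie in one cell, and Lemma 3 applies with the constant $L$;
- $(t_i,t_{i+1})$ misses $E$, so $\zeta(t_i)=\zeta(t_{i+1})$, and Lemma 3 applies with the constant $0$.

In both cases a solution joins $\zeta(t_i)$ to $\zeta(t_{i+1})$ on $[t_i,t_{i+1}]$.

Concatenate $x|_{[0,t_0]}$, these solutions, and $x'|_{[t_N,T]}$. The result is a continuous curve over $\pi\circ\Upsilon$. Its velocity jump at $t_i$ lies in $V$, so it equals $c_i^*\cdot Y$ for some $c_i^*$. Hence $F(c^*)=\xi'$.

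By the last assertion of Lemma 3, variations of $c_{N-1}$ move the position at time $t_N$ in every fibre direction. Variations of $c_N$ fix that position and move the velocity in every fibre direction. Since $\Psi_{t_N,T}$ is a diffeomorphism, $F$ is a submersion at $c^*$. ∎

### 3.2 Smooth actuators

**Theorem 1.** *Let $q_0\in Q$ have connected fibre, and let $O$ be a neighbourhood of $q_0$. There is a smooth actuator $X$, supported in $\phi^{-1}(O)$, with the following property. For every second-order system $\Sigma$ that is reachable from a state $y_0\in T_{q_0}Q$, and every lift $\tilde\Sigma$ that is global in time, $\tilde\Sigma[X]$ is reachable from every state in $\mathcal F_{y_0}$.*

*Proof.* Let $C\subset[0,1]$ be the Smith–Volterra–Cantor set. At stage $s\ge1$ of its construction, a central open interval of length $4^{-s}$ is removed from each remaining interval. Give these gaps the label $j\in\{1,\dots,l\}$ with $j\equiv s\pmod l$. Then $C\cap[0,\epsilon]$ has positive measure for every $\epsilon>0$, and every point of $C$ is a limit of gaps of each label.

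Take coordinates centred at $q_0$ in which the closed unit ball lies in $O$. Choose smooth functions $\beta_j\ge0$ on $Q$ such that $\beta_j(q)>0$ exactly when $q$ is in this ball and $|q|$ lies in a gap with label $j$. Put
$$X=\sum_{j=1}^l(\beta_j\circ\phi)\,Y_j .$$

Now let $\Sigma$, $y_0$ and $\tilde\Sigma$ be given. Some constant control $u$ has $g^u(y_0)\ne0$, since otherwise no trajectory could leave $y_0$. Let $\Upsilon:[0,T]\to TQ$ be a short integral curve of $g^u$ with $\Upsilon(T)=y_0$, and put $q=\pi\circ\Upsilon$.

At time $T$, the velocity or the acceleration of $q$ is nonzero. So $q(t)=(T-t)^\kappa a(t)$, where $\kappa\in\{1,2\}$, $a$ is smooth and $a(T)\neq0$. After shortening the curve, $\rho(t)=|q(t)|$ maps $(0,T)$ diffeomorphically onto an interval $(0,\epsilon)\subset(0,1)$. Hence there is a compact set $E\subset(0,T)$ of positive measure with $\rho(E)\subset C$. The fibres over $q(t)$ are connected, because $\mathcal F_{\Upsilon(t)}$ is diffeomorphic to $\mathcal F_{y_0}$.

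Since $\Upsilon(0)$ is reachable from $y_0$, any state of $\mathcal F_{y_0}$ can be steered with $w=0$ to some $\xi\in\mathcal F_{\Upsilon(0)}$. Likewise, any target in $TP$ is reached with $w=0$ from some $\xi'\in\mathcal F_{y_0}=\mathcal F_{\Upsilon(T)}$. It remains to steer $\xi$ to $\xi'$.

Take $F$, $c^*$ and the times $t_i$ from Proposition 1. Arbitrarily near $t_i$ there are distinct times $\tau_{ij}$, $1\le j\le l$, such that $\rho(\tau_{ij})$ lies in a gap with label $j$. On the fibre over $q(\tau_{ij})$ we have $X=\beta_j(q(\tau_{ij}))Y_j$, with a positive coefficient. Apply at time $\tau_{ij}$ the jump along $X$ of size $c_i^j/\beta_j(q(\tau_{ij}))$. This is the jump $J_{c_i^jY_j}$.

As $\tau_{ij}\to t_i$, the flows between the jumps belonging to one $t_i$ tend to the identity, and the composition of these jumps is $J_{c_i\cdot Y}$ in any order. So the end-point maps converge to $F$, uniformly for bounded $c$. Lemma 4 completes the proof. ∎

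*Remark 2.* If $\Sigma$ is controllable, so is $\tilde\Sigma[X]$: first steer the projection to $y_0$. If $y_0$ is the zero vector, then $\mathcal F_{y_0}=T(\phi^{-1}(q_0))$, and we obtain the conclusion of [13, Theorem 5] with $k+1$ globally defined inputs and without assuming $g_0(y_0)=0$. For proper $\phi$, Lemma 1 also supplies a lift that is global in time, which [13] leaves as a hypothesis.

### 3.3 Real analytic actuators

The actuator above vanishes on a set of positive measure. In the analytic case we instead use an actuator whose direction is indeterminate over $q_0$, and let the system on $Q$ oscillate near that point.

**Theorem 2.** *Let $\phi$ be real analytic, let $m\ge2$, and let $q_0$ have connected fibre. Write $y_0$ for the zero vector at $q_0$. There is an analytic actuator $X$ with the following property. Let $\Sigma$ be a second-order system that is reachable from $y_0$, has $g_0(y_0)=0$, and is either analytic or controllable. Then, for every smooth lift $\tilde\Sigma$ that is global in time, $\tilde\Sigma[X]$ is reachable from every state in $\mathcal F_{y_0}$.*

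*Proof.* By Grauert's theorem [5], $P$ and $Q$ embed analytically in Euclidean spaces. Projecting the constant vector fields orthogonally onto $V$, we may take $Y_1,\dots,Y_l$ analytic. Place $q_0$ at the origin. Let $\varrho$ be the squared Euclidean norm restricted to $Q$, and let $h$ be a linear coordinate with $dh\neq0$ on $T_{q_0}Q$. Put
$$X=\sum_{j=1}^l\big((h^{2j}\varrho^{\,l-j})\circ\phi\big)\,Y_j .\tag{2}$$
For $a\in T_{q_0}Q$ define $\lambda(a)\in\mathbb R^l$ by $\lambda^j(a)=dh(a)^{2j}|a|^{2(l-j)}$. As in Theorem 1, it suffices to steer any $\xi\in\mathcal F_{y_0}$ to any $\xi'\in\mathcal F_{y_0}$.

*Step 1: a regular loop.* The set of states that can be steered to $y_0$ has nonempty interior. This is clear if $\Sigma$ is controllable. If $\Sigma$ is analytic, the orbit of $y_0$ is all of $TQ$, so the Lie algebra of the system has full rank by the Nagano–Sussmann theorem. Krener's theorem, that full rank gives reachable sets with interior points, then applies to the time-reversed system. Both theorems are in [6].

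Parametrise controls with a given number of constant pieces by their positive durations and their values. This gives countably many smooth end-point maps from $y_0$. By Sard's theorem, some $y_1\ne y_0$ that can be steered to $y_0$ is a regular value of all of them. Go from $y_0$ to $y_1$ and back. We obtain a loop, with parameter $\theta^*$, at which the end-point map is a submersion.

By the implicit function theorem, for $y$ near $y_0$ there are parameters $\theta^+(y)$ steering $y_0$ to $y$ and $\theta^-(y)$ steering $y$ to $y_0$. Both tend to $\theta^*$ as $y\to y_0$. Let $\Lambda$ be the diffeomorphism of $\mathcal F_{y_0}$ induced by $\theta^*$.

*Step 2: the linearised system.* Some $g_i(y_0)$ with $i\geq1$ is nonzero, say $g_1(y_0)$. In coordinates centred at $q_0$, the linearisation of $\Sigma$ with this input alone is
$$\ddot a=A_0a+A_1\dot a+u\,e,\qquad e\ne0.\tag{3}$$
Since $m\ge2$, the function $r(a)=dh(a)^2/|a|^2$ is not constant. Choose $b\neq0$ with $r(b)\ne r(e)$. The line $b+\mathbb Re$ misses the origin, and $r(b+se)\to r(e)$ as $s\to\infty$. So $r$ takes infinitely many values on this line.

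We have $\lambda=|a|^{2l}(r,r^2,\dots,r^l)$. By Vandermonde's determinant, there are $s_1,\dots,s_l$ such that the vectors $\lambda(b+s_\nu e)$ form a basis of $\mathbb R^l$. Put $S=\max|s_\nu|$.

Let $\sigma$ be any $C^1$, piecewise quadratic function with $\sigma(0)=\dot\sigma(0)=0$ and $|\sigma|\le S$. Solve (3) with $u=\ddot\sigma$, $a(0)=b$ and $\dot a(0)=0$. The variables $\bar a=a-\sigma e$ and $\omega=\dot{\bar a}-\sigma A_1e$ satisfy
$$\dot{\bar a}=\omega+\sigma A_1e,\qquad \dot\omega=A_0\bar a+A_1\omega+\sigma(A_0+A_1^2)e .$$
No derivative of $\sigma$ appears. Hence $|\bar a(t)-b|\le C_0t$ on $[0,1]$, with $C_0$ independent of $\sigma$.

We can therefore fix $T>0$ with the following property. Whenever $\tau_1,\dots,\tau_l\in(0,T)$ and $\sigma(\tau_\nu)=s_\nu$, the vectors $\lambda(a(\tau_\nu))$ form a basis. Its matrix and the inverse matrix are bounded independently of $\sigma$ and the $\tau_\nu$.

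*Step 3: distributing the jumps.* Apply Proposition 1 to the constant trajectory $y_0$ on $[0,T]$, with $E=[T/3,2T/3]$ and end states $\Lambda\xi$ and $\Lambda^{-1}\xi'$. This gives $F$, $c^*$ and times $t_i$.

Choose distinct times $\tau_{i\nu}$ near $t_i$, and choose $\sigma$ as in Step 2 with $\sigma(\tau_{i\nu})=s_\nu$. Write
$$c_i=\sum_{\nu=1}^l\gamma_{i\nu}(c)\,\lambda(a(\tau_{i\nu})).$$
The $\gamma_{i\nu}$ are linear in $c$, with bounds independent of these choices.

Define $F_\tau$ as in (1), but using the jump along $\gamma_{i\nu}(c)\lambda(a(\tau_{i\nu}))\cdot Y$ at each time $\tau_{i\nu}$. These jumps are uniformly bounded for bounded $c$, and those near $t_i$ add up to $c_i\cdot Y$. Hence $F_\tau\to F$, uniformly for bounded $c$, as $\tau_{i\nu}\to t_i$.

*Step 4: realising $F_\tau$.* Fix $\tau$ and $\sigma$. For small $\epsilon>0$, let $\Sigma$ perform three motions:

1. Go by $\theta^+$ from $y_0$ to the state with position $\epsilon b$ and velocity $0$.
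2. Apply $u^1=\epsilon\ddot\sigma$ for time $T$, with the other inputs zero.
3. Return to $y_0$ by $\theta^-$.

During the second motion the state is $O(\epsilon)$, and the position is $\epsilon a(t)+O(\epsilon^2)$. Over this position, (2) gives
$$\epsilon^{-2l}X=\big(\lambda(a(t))+O(\epsilon)\big)\cdot Y .$$
Lift the whole motion from $\xi$. At time $\tau_{i\nu}$ of its second part, apply the jump along $X$ of size $\epsilon^{-2l}\gamma_{i\nu}(c)$.

The end point lies in $\mathcal F_{y_0}$. By continuous dependence of flows on parameters, it tends to $\Lambda F_\tau(c)$ as $\epsilon\to0$, uniformly for bounded $c$. Thus $\Lambda\circ F$ satisfies the hypotheses of Lemma 4, and $\Lambda F(c^*)=\xi'$. ∎

## 4 Lower bounds for the number of added inputs

In this section $\Sigma$ is an arbitrary second-order system on $Q$. The bounds therefore hold even if the actuators are allowed to depend on $\Sigma$.

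We say that a lift *defeats* $X_1,\dots,X_r$ if there is no state from which $\tilde\Sigma[X_1,\dots,X_r]$ reaches all of $TP$, even with locally integrable controls. This happens if all the fields $f_i$ and $X_j^{\rm vlft}$ have a common nonconstant first integral. It also happens if they are all tangent to a nonempty closed embedded hypersurface of $TP$, since trajectories can neither enter nor leave it.

### 4.1 Lifts that need not be global in time

**Theorem 3.** *If $X_1,\dots,X_r$ fail to span $V$ at every point of some nonempty open set, then some lift defeats them. In particular, this holds whenever $r<d$.*

*Proof.* The span has constant rank on a smaller open set. Inside it choose a coordinate ball $U=\{|x|<1\}$ with compact closure, and an orthonormal frame over $U$ with $e_d$ orthogonal to every $X_j$. Put $R=(1-|x|^2)^{-1}$ and
$$\mathcal S=\{v\in TU: p_d(v)=R(\pi v)\}.\tag{4}$$
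Since $|p_d|\le\sqrt K$ and $R\to\infty$ at $\partial U$, the hypersurface $\mathcal S$ is closed in $TP$. Every $X_j^{\rm vlft}$ annihilates $p_d-R\circ\pi$.

By Lemma 1, there is a lift over $TU$ with $(f_0p_d)(v)=dR(v)$ and $f_ip_d=0$ for $i\ge1$. Its fields also annihilate $p_d-R\circ\pi$. Patch it with any lift, using a partition of unity subordinate to $\{TU,\ TP\setminus\mathcal S\}$. All the fields of the resulting system are tangent to $\mathcal S$. ∎

The bound is attained when $V$ is trivial and the fibres are connected. This follows from the next statement, which extends the tracking argument of [13].

**Proposition 2.** *Suppose that all fibres are connected, that $X_1,\dots,X_r$ span $V$ everywhere, and that $\Sigma$ is reachable from $y_0$. For every lift, piecewise smooth controls steer any $\xi\in\mathcal F_{y_0}$ to any $\xi'\in TP$.*

*Proof.* Take a trajectory $\Upsilon$ of positive duration from $y_0$ to $T\phi(\xi')$. Cover its time interval by finitely many intervals, on each of which $\pi\circ\Upsilon$ has a lift to a chart with smooth fibre coordinate. Choose the first lift with initial velocity $\xi$ and the last with final velocity $\xi'$.

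Near an interior time of an overlap, Lemma 2 puts two consecutive lifts in one chart. There we interpolate their fibre coordinates. This gives a $C^1$, piecewise smooth curve over $\pi\circ\Upsilon$, with velocity $\eta(t)$ going from $\xi$ to $\xi'$.

The difference $\eta'-f^u(\eta)$ is annihilated by $T\pi$ and by $TT\phi$. It is therefore the vertical lift of a vector in $V$. Take for $w$ the coefficients of least norm that express this vector in terms of the $X_j$. ∎

### 4.2 Lifts that are global in time

**Theorem 4.** *Let $\phi$ be proper. If $X_1,\dots,X_r$ take values in a subbundle $D\subset V$ of rank less than $d$, then some lift that is global in time defeats them. This applies to any $r<d$ pointwise independent actuators, including $r=0$.*

*Proof.* Use local orthonormal frames whose first vectors span $D$, and patch the lifts with $f_ip_j=0$. Both $K$ and
$$K^\perp=\sum_{j>\operatorname{rank}D}p_j^2$$
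are globally defined first integrals of the result. The lift is global in time by Lemma 1. The nonconstant function $K^\perp$ is also annihilated by every $X_j^{\rm vlft}$. ∎

The span of analytic actuators need not lie in a proper subbundle, as (2) shows. Over a one-dimensional base, however, a section of $\phi$ can avoid its singularities. We then place a hypersurface of the form (4) near this section, in such a way that $K$ is still conserved.

**Theorem 5.** *Let $Q=\mathbb R$, let $P$ be connected, and let $\phi$ be proper and real analytic. Any $r\le d-2$ analytic actuators are defeated by some smooth lift that is global in time.*

*Proof.* Let $s\le d-2$ be the maximal rank of the actuators. The case $s=0$ is covered by Theorem 4, so assume $s\geq1$.

*Step 1: extending the span.* Some exterior product $\Omega$ of $s$ actuators is not identically zero. It is then nonzero on a dense open set, where it represents the span of all the actuators.

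Near any point, divide the components of $\Omega$ by their greatest common divisor in the factorial ring of analytic germs. The quotients have no common factor. Their common zero set is therefore locally contained in countably many submanifolds of codimension at least two; see [10]. Outside that zero set, the quotients extend the span analytically as a section of the Grassmann bundle.

By density, these extensions agree on overlaps and contain every $X_j$. We obtain a closed set $Z\subset P$, covered by countably many submanifolds of dimension at most $d-1$, and a rank $s$ subbundle $\hat D\subset V|_{P\setminus Z}$ containing the actuators.

*Step 2: a family of transverse circles.* By Ehresmann's theorem, $P$ is smoothly isomorphic over $\mathbb R$ to a product $\mathbb R\times M$, with $\dim M=d$. The projection of $Z$ to $M$ has measure zero. Hence some line $\mathbb R\times\{z_*\}$ misses $Z$.

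Take coordinates $z$ on $M$ centred at $z_*$. Vector bundles over $\mathbb R$ are trivial and $s\le d-2$. So there is a smooth invertible matrix $A(q)$ whose first two columns span a plane meeting $\hat D_{(q,z_*)}$ only in zero. Introduce coordinates $(q,\zeta)$ by $z=\delta(q)A(q)\zeta$. If the smooth function $\delta>0$ is small enough, the tube $\{|\zeta|<5\}$ is defined, misses $Z$, and satisfies
$$\hat D\cap\operatorname{span}(\partial_{\zeta_1},\partial_{\zeta_2})=0 .$$
Put
$$\psi=\Big(\sqrt{\zeta_1^2+\zeta_2^2}-3\Big)^2+\sum_{j\ge3}\zeta_j^2,\qquad W=\zeta_1\partial_{\zeta_2}-\zeta_2\partial_{\zeta_1}.$$
On $\{\psi<4\}$, the field $W$ nowhere belongs to $\hat D$. Enlarge $\hat D$ there to a subbundle $D$ with $V=D\oplus\mathbb RW$.

Let $U=\{\psi<1\}$ and $R=(1-\psi)^{-1}$. The set $\{\psi\le1\}$ is closed in $P$. We may therefore choose $\mathcal H$ and the fibre metric so that, near this set, $\mathcal H$ is spanned by the coordinate field $\partial_q$ and $W$ is orthogonal to $D$.

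Use local orthonormal frames on $U$ with $e_d=W/|W|$. The function $p_d$ is then defined on all of $TU$. Formula (4) again gives a closed hypersurface $\mathcal S\subset TP$, tangent to every $X_j^{\rm vlft}$.

*Step 3: a force that conserves $K$.* Both $\partial_q$ and $W$ annihilate $R$. Hence
$$dR(v)=\sum_{j<d}p_j\,e_jR .$$
In each local frame, define a lift by $f_ip_j=0$ for $i\ge1$ and
$$f_0p_d=\sum_{j<d}p_j\,e_jR,\qquad f_0p_j=-p_d\,e_jR\quad(j<d).$$
Then $f_iK=0$ and $f_i(p_d-R\circ\pi)=0$ for all $i\geq0$. These lifts patch to a lift over $TU$ with the same two first integrals.

Finally, use a partition of unity subordinate to $\{TU,\ TP\setminus\mathcal S\}$ to patch this with a lift on $TP$ that conserves $K$. The result is tangent to $\mathcal S$ and conserves $K$. By Lemma 1 it is global in time. ∎

**Example.** Let $P=\mathbb R^m\times\mathbb T^d$ and $Q=\mathbb R^m$, and let $\Sigma$ be $\ddot q=u$. The systems under consideration are
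$$\ddot q=u,\qquad \ddot z=G_0+\sum_iu^iG_i+\sum_jw^jX_j(q,z),$$
where the $G_i$ are arbitrary smooth functions of $(q,z,\dot q,\dot z)$. The lift is global in time if, for instance, they grow at most linearly in $\dot z$, locally uniformly in the other variables.

Allow piecewise smooth controls. By Theorems 1–5 and Proposition 2, the least number of actuators that makes every lift in a given class controllable is as follows.

| Lifts | Actuators | Least number |
|---|---|---|
| global in time | smooth | $1$ |
| global in time | analytic, $m\ge2$ | $1$ |
| global in time | analytic, $m=1$ | $d-1$ or $d$, and at least $1$ |
| global in time | pointwise independent | $d$ |
| all | smooth or analytic | $d$ |

For $m\ge2$, formula (2) gives the polynomial actuator
$$X=\sum_{j=1}^d q_1^{2j}\,|q|^{2(d-j)}\,\frac{\partial}{\partial z_j}.$$
It makes the system controllable for every choice of the $G_i$ for which the lift is global in time.
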